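# A Short Proof of the UCB-Whittle Regret Bound for Service Placement at the Network Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an edge server that can host $K$ of $N$ services and must learn their request and delivery rates while it operates. Xiong, Singh and Li proposed the algorithm UCB-Whittle for this problem and stated a polylogarithmic bound on its regret. Their analysis uses ergodicity, weak convergence of stationary laws, asymptotic optimality of the Whittle policy, and two concentration inequalities.

We give a short proof from two one-step computations and Ville's inequality, with no stability assumption. The printed statement needs three corrections, and we show by example that each is necessary. We prove the corrected statement with the original leading constant for the number of episodes that incur regret. The same proof gives $O(\log T)$ expected regret when one tuning parameter is held constant.

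**Index Terms:** Service placement, network edge, Whittle index policy, learning regret, Ville's inequality

## I. Introduction

An edge server reduces latency by hosting services close to their customers, but it has room for only a few of them at a time. The Whittle index policy [2] is a tractable rule for choosing which ones. Its indices depend on request and delivery rates, which the operator usually has to learn.

Xiong, Singh and Li [1] proposed UCB-Whittle for this task. The algorithm works in episodes. It keeps a confidence set inside a finite parameter class and runs the Whittle policy of the most optimistic member. Their main theorem [1, Theorem 1] bounds its regret against the Whittle policy of the true parameter.

The proof in [1] takes nine lemmas. It rewrites the algorithm using asymptotic optimality of the Whittle policy [3], obtains exploration from an ergodicity assumption, and compares policies through weak convergence of stationary laws [4]. It also uses the Azuma–Hoeffding inequality and a tail bound for i.i.d. exponential samples, although the delivery times are censored when an episode ends. Yet every episode is finite and starts from the empty system. This suggests the question: *Can the regret be bounded without studying the long-run behavior of the coupled queues?*

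### Main Results

We show that it can, using two observations.

First, the opening two steps of an episode already supply exploration. A request arrives at the empty system, every Whittle policy places the requested service, and the delivery may be the next event.

Second, in each step the normalized time that a stream of events spends at risk is an exponential variable $V$ with some mean $p$. The indicator $I$ that the stream fires is an independent Bernoulli variable with the same mean. Hence, for $u<1$,
$$\mathbb E\big[e^{uV}(1-u)^I\big]=\frac{1-up}{1-up}=1 .$$
Since $p$ cancels, this identity holds in every state and under every policy. It covers arrivals, parallel deliveries, preemption and censoring at once. Ville's inequality then confines the confidence set to a small ball around the true parameter, and the regret bound follows.

Read literally, Theorem 1 of [1] is false, and we make three corrections:

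- Its high-probability bound must refer to the pseudo-regret, because realized costs fluctuate on the scale $\sqrt T$. The expected regret is unaffected.
- Its tuning parameter $\epsilon$ must stay bounded away from $1$.
- Its bound counts episodes, so the cost of an episode must appear as a factor or be absorbed into its unspecified constants.

Proposition 2 shows that each correction is necessary. Theorem 1 proves the corrected result, both with explicit constants and in the printed form.

Section II gives the model, and Section III records the one property of the Whittle index that we need. Section IV states the algorithm and the theorem, which is proved in Section V. Sections VI and VII discuss related work and conclude. The Appendix contains the preliminary computations and the counterexamples.

## II. System Model

We use the model of [1]. There are $N$ services, of which at most $K$ can be placed at the edge, where $1\le K<N$. Let $S_i$ be the number of customers waiting for service $i$, and let $A_i\in\{0,1\}$ indicate that it is placed. Requests for service $i$ arrive at rate $\lambda_i>0$, and deliveries occur at rate $\mu_iS_iA_i$, where $\mu_i>0$. The cost of a state is $\sum_i S_i/\lambda_i$.

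We treat the requests and the deliveries of the $N$ services as $2N$ *streams*, indexed by $j$. In step $t$, the state $\vec S(t)$ and the action $\vec A(t)$ are held for a time $\xi_t$, and then one stream fires. Stream $j$ has rate $w_j(t)/m_j$, where
$$(w_j(t),m_j)=\begin{cases}(1,\ 1/\lambda_i)&\text{for requests for service } i,\\ (S_i(t)A_i(t),\ 1/\mu_i)&\text{for deliveries of service } i.\end{cases}$$
Let $\nu_t=\sum_j w_j(t)/m_j$, and let $I_j(t)$ indicate that stream $j$ fires in step $t$. Let $\mathcal F_{t-1}$ be the entire history up to and including the choice of $\vec A(t)$. Given $\mathcal F_{t-1}$, the variables
$$\xi_t\sim\mathrm{Exp}(\nu_t),\qquad I_j(t)\sim\mathrm{Bernoulli}\Big(\frac{w_j(t)}{m_j\nu_t}\Big)\tag{1}$$
are independent, as in any race of exponential clocks.

## III. Placement by the Whittle Index Policy

For a subsidy $W\ge0$, the single-service problem is to minimize the long-run time average of $S_i/\lambda_i-W(1-A_i)$. The Whittle index $W_i(s)$ is the infimum of the $W\ge 0$ for which an optimal stationary policy is passive ($A_i=0$) in state $s$ [1, Definition 2]. The Whittle policy places the $K$ services with the largest indices, breaking ties by any fixed rule.

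**Proposition 1.** *We have $W_i(0)=0$, and $W_i(s)\ge s/\lambda_i$ for $s\ge1$.*

Thus a nonempty queue always outranks an empty one, whichever rates are used to compute the indices. The proof is in Appendix A.

## IV. Learning the Whittle Index Policy

### A. Learning Setup

The true parameter $\theta_0=(m_j)_j$ belongs to a known finite set $\Theta\subset(0,\infty)^{2N}$. Write $W_\theta$ for the Whittle policy computed from $\theta$. When this policy runs on the system with parameter $\theta'$, let $\bar C(W_\theta;\theta')\in[0,\infty]$ be its long-run average cost. Let $\bar C(W_\theta;\theta',H)$ be its expected total cost over $H$ steps from the empty state.

The horizon of $T$ steps consists of $T/H$ episodes of length $H$. Episode $k$ begins after step $\tau_k=(k-1)H$, with all queues emptied. We assume $H\ge2$, since for $H=1$ all policies have the same cost.

### B. Learning Rule

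The count, time at risk and empirical mean of stream $j$ are
$$N_j(t)=\sum_{s\le t}I_j(s),\qquad X_j(t)=\sum_{s\le t}w_j(s)\xi_s,\qquad \hat m_j(t)=\frac{X_j(t)}{N_j(t)}.\tag{2}$$
These are the estimates described in words in [1, (15)–(16)]. Customers are served in parallel, so we count delivery time per customer, including customers who are later discarded.

Fix $\epsilon,\delta\in(0,1)$, $b>1$, and a number $\bar m\ge\max_jm_j$. Following the tuning of [1, Lemma 3], put
$$\ell=\log(1/\epsilon),\qquad L=\log(NT^b/\delta),\qquad K_1=2\bar m^2\ell^2 .$$
Note that $L>1$. At the start of episode $k$, UCB-Whittle forms the confidence set
$$\mathcal O_k=\Big\{\theta\in\Theta:\ |\theta_j-\hat m_j(\tau_k)|\le\sqrt{K_1L/N_j(\tau_k)}\ \text{ for all } j\Big\},\tag{3}$$
in which a stream with no events imposes no constraint. It chooses
$$\tilde\theta_k\in\arg\min_{\theta\in\mathcal O_k}\bar C(W_\theta;\theta),\tag{4}$$
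or a uniformly random element of $\Theta$ if $\mathcal O_k$ is empty. It then runs $W_{\tilde\theta_k}$ for the episode.

### C. Learning Regret

The regret $R(T)$ is the total cost incurred minus $(T/H)\,\bar C(W_{\theta_0};\theta_0,H)$. Define the excess cost of an episode and the *pseudo-regret* by
$$g(\theta)=\bar C(W_\theta;\theta_0,H)-\bar C(W_{\theta_0};\theta_0,H),\qquad \bar R(T)=\sum_{k=1}^{T/H}g(\tilde\theta_k).\tag{5}$$
Conditioning on the start of each episode gives $\mathbb E R(T)=\mathbb E\bar R(T)$.

Three constants describe an instance.

- The largest excess cost is $D=\max_{\theta\in\Theta}g(\theta)$. At most $H$ customers are ever present, so $0\le D\le\bar mH^2$.
- The sampling rate $\eta$ is the minimum, over $j$ and $\theta\in\Theta$, of the expected fraction of an episode's steps in which stream $j$ fires when $W_\theta$ runs on the true system. The $2N$ fractions sum to one, so $\eta\le1/4$. Lemma 1 shows that $\eta>0$.
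- The distance to the nearest parameter that is both harmful and optimistic is
$$\rho_0=\min\big\{\|\theta-\theta_0\|_\infty:\ \theta\in\Theta,\ g(\theta)>0,\ \bar C(W_\theta;\theta)\le\bar C(W_{\theta_0};\theta_0)\big\},\tag{6}$$
with $\min\emptyset=\infty$. It is positive because $\Theta$ is finite and $g(\theta_0)=0$.

Theorem 1 of [1] asserts that, with probability greater than $1-(\delta+\epsilon+\delta/T)$, the regret is at most
$$\frac{4}{\eta H\epsilon^2(\Delta)}\Big[\frac{\log(1/\epsilon)}{\mathrm{lb}}\Big]^2\log\frac{NT^b}{\delta},\tag{7}$$
and that for $\epsilon=\delta=1/T$,
$$\mathbb ER(T)\le\frac{4}{\eta H\epsilon^2(\Delta)}\,\frac{\log^2(T)\log(NT^{b+1})}{\min_jm_j}.\tag{8}$$
Here $\epsilon(\Delta)$ is any radius within which a change of parameter moves long-run costs by at most a gap $\Delta$ [1, Lemma 8]. In particular, it may be replaced by any smaller positive number. The constant $\mathrm{lb}$ is described in [1] as a lower bound on the means, but the tuning there requires a lower bound on the rates. With $\mathrm{lb}=1/\bar m$, expression (7) equals $B(\epsilon(\Delta))$, where
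$$B(\rho)=\frac{4\bar m^2\ell^2L}{\eta H\rho^2}=\frac{2K_1L}{\eta H\rho^2}.\tag{9}$$

**Theorem 1.** *Run UCB-Whittle, and fix a finite $\rho\in(0,\rho_0]$ and $\epsilon_0\in(0,1)$.*

*(i) Suppose that $\epsilon\le e^{-8}$ or that $\epsilon=\delta=1/T$. Let $k_1=\lceil\max\{B(\rho),32L/\eta\}\rceil$. For every $T$, we have $\bar R(T)\le Dk_1$ with probability at least $1-\delta$, and*
$$\mathbb ER(T)\le D\,(k_1+\delta T/H).\tag{10}$$

*(ii) There is a $T_0$ such that, for all $T\ge T_0$, $\epsilon\le\epsilon_0$ and $\delta\in(0,1)$, we have $\bar R(T)\le D\lceil B(\rho)\rceil$ with probability at least $1-\epsilon$.*

*(iii) Fix any $\mathrm{lb}>0$. For every sufficiently small constant $\epsilon(\Delta)>0$, independent of $T,\epsilon,\delta$, the printed bounds hold for all $T$: the pseudo-regret is at most (7) with probability at least $1-\epsilon$ whenever $\epsilon\le\epsilon_0$, and (8) holds when $\epsilon=\delta=1/T$.*

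*Proof Sketch:* On one event of high probability, after $k_1$ episodes every stream has fired at least $\frac34\eta Hk_1$ times, and every estimation error is a small fraction of its confidence radius. The confidence set then contains $\theta_0$ and lies within distance $\rho$ of it, so no later episode has positive excess cost. Section V gives the full proof.

**Remark 1.** The constants compare with those of [1] as follows.

- In [1], $\eta$ is any positive lower bound on the fractions of placements and arrivals, and each placement is counted as a sample. We count actual deliveries. A delivery requires a placement, so our $\eta$ is a valid choice there.
- The proof of [1, Lemma 9] also requires $8L/\eta^2$ initial episodes, a term omitted from (7). Our term $32L/\eta$ is no larger, since $\eta\le1/4$.
- Suppose, as the argument of [1] needs, that $g(\theta)>0$ implies $\bar C(W_\theta;\theta_0)>\bar C(W_{\theta_0};\theta_0)+\Delta$. Then every $\theta$ in (6) has $\bar C(W_\theta;\theta_0)>\bar C(W_\theta;\theta)+\Delta$, so $\rho_0>\epsilon(\Delta)$. Parts (i) and (ii) then apply with $\rho=\epsilon(\Delta)$, without decreasing it.

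**Remark 2.** With $\epsilon=e^{-8}$ and $\delta=1/T$, inequality (10) gives $\mathbb ER(T)=O(\log T)$. Thus UCB-Whittle itself attains the order of regret asked for in [1, Remark 3].

The corrections to the printed statement cannot be avoided, as we prove in Appendix C.

**Proposition 2.** *There are instances with $N=2$, $K=1$ and $H=4$, satisfying the ergodicity assumption of [1], in which, respectively:*

*(a) no choice of constants makes (7) valid for the realized regret $R(T)$;*

*(b) no choice of constants makes (7) valid for $\bar R(T)$ for all $\epsilon,\delta\in(0,1)$;*

*(c) both (7), read for $\bar R(T)$, and (8) fail at $\epsilon=\delta=1/T$ for a value of $\epsilon(\Delta)$ that [1] allows.*

## V. Proofs of Main Results

### A. Preliminary Results

Our only tool is Ville's inequality for nonnegative supermartingales ([5]; see [6, Lemma 1]), in the following form. If $(Q_n)$ is adapted to a filtration $(\mathcal H_n)$ and $\mathbb E[e^{Q_n}\mid\mathcal H_{n-1}]\le1$ for all $n$, then for every $x>0$,
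$$\mathbb P\big(Q_1+\dots+Q_n\ge x\ \text{ for some } n\big)\le e^{-x}.\tag{11}$$

The next two lemmas make precise the observations of the introduction. Each is proved in a few lines in Appendix B.

**Lemma 1.** *With $\Lambda=\sum_i\lambda_i$, we have*
$$\eta H\ge\min_i\frac{\lambda_i}{\Lambda}\cdot\frac{\mu_i}{\Lambda+\mu_i}>0 .$$

**Lemma 2.** *Fix a stream $j$. Let $V=w_j(t)\xi_t/m_j$ and $I=I_j(t)$. Let $Y$ be the fraction of the steps of episode $k$ in which $j$ fires. For $|u|\le1/2$,*
$$\mathbb E\big[e^{u(V-I)-u^2I}\mid\mathcal F_{t-1}\big]\le1,\qquad \mathbb E\big[e^{7\eta/32-Y/4}\mid\mathcal F_{\tau_k}\big]\le1.\tag{12}$$

### B. Regret Analysis

All parts of Theorem 1 come from the following lemma.

**Lemma 3.** *Let $1\le x\le\ell^2L/64$, let $\rho\in(0,\rho_0]$ be finite, and put $k_1=\lceil\max\{B(\rho),32x/\eta\}\rceil$. With probability at least $1-6Ne^{-x}\log_2T$, every episode $k>k_1$ has $g(\tilde\theta_k)\le0$, and hence $\bar R(T)\le Dk_1$.*

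*Proof.* We may assume $k_1<T/H$. Put $Z_j=X_j/m_j-N_j$, and let $U$ be the set of powers of two in $[1/T,1/2]$. For each stream, apply (11) to the first bound in (12) with $\pm u$ for each $u\in U$, and once to the second bound. This makes $2N(2|U|+1)\le6N\log_2T$ applications. So, with the stated probability, for all $j$, all $t\le T$ and all $u\in U$,
$$|Z_j(t)|<uN_j(t)+\frac xu,\qquad N_j(k_1H)>\frac78\eta Hk_1-4Hx.\tag{13}$$
The rest of the argument is deterministic.

Fix $k>k_1$ and a stream $j$. Write $n=N_j(\tau_k)$, and let $a=\sqrt{K_1L/n}$ be the confidence radius. Since $x\le\eta k_1/32$, the second inequality in (13) gives $n>\frac34\eta Hk_1$. By the definition of $k_1$, therefore,
$$n>4x\qquad\text{and}\qquad a<\sqrt{2/3}\,\rho .$$

Since $x\ge1$ and $4x<n\le T$, the number $v=\sqrt{x/n}$ lies in $[2/T,1/2]$. Hence some $u\in U$ lies in $(v/2,v]$. For this $u$, the first inequality in (13) gives
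$$|\hat m_j(\tau_k)-m_j|=\frac{m_j|Z_j(\tau_k)|}{n}<\bar m v\Big(\frac uv+\frac vu\Big)\le\frac52\bar m\sqrt{\frac xn}\le\frac{5}{16\sqrt2}\,a<\frac29\,a,$$
where we used $\bar m^2x\le K_1L/128$.

This holds for every $j$, so $\theta_0\in\mathcal O_k$. Moreover, every $\theta\in\mathcal O_k$ satisfies
$$|\theta_j-m_j|<\frac{11}{9}\,a<\sqrt{\frac{242}{243}}\,\rho<\rho .$$
Thus $\|\tilde\theta_k-\theta_0\|_\infty<\rho_0$, while (4) gives $\bar C(W_{\tilde\theta_k};\tilde\theta_k)\le\bar C(W_{\theta_0};\theta_0)$. By (6), $g(\tilde\theta_k)\le0$. ∎

**Proof of Theorem 1.** It remains to choose $x$.

(i) Suppose that $\epsilon\le e^{-8}$. If $T<32$, there are at most $k_1$ episodes and there is nothing to prove. Otherwise take $x=L$ in Lemma 3. The failure probability is at most $6\delta T^{-b}\log_2T\le\delta$.

The remaining case is $\epsilon=\delta=1/T$ with $T<e^8$. There are again at most $k_1$ episodes, because $T/H\le T/2\le256\log T\le32L/\eta$.

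Finally, $\bar R(T)\le DT/H$ always holds, and taking expectations gives (10).

(ii) Take $x=\ell+\log(6N\log_2T)$, for which the failure probability in Lemma 3 is $\epsilon$. With $\ell_0=\log(1/\epsilon_0)$,
$$\frac{x}{\ell^2L}\le\frac{\ell_0+\log(6N\log_2T)}{\ell_0^2\log T}.$$
The right side does not depend on $\epsilon$ or $\delta$, and it tends to $0$ as $T\to\infty$. So for $T$ at least some $T_0$, we have both $x\le\ell^2L/64$ and $32x/\eta\le B(\rho)$. Lemma 3 gives the claim.

(iii) For $T<T_0$ we have $\bar R(T)\le DT_0$. Together with (ii) and $\ell^2L\ge\ell_0^2$, this gives $\bar R(T)\le C\ell^2L$ with probability at least $1-\epsilon$, for every $T$. When $\epsilon=\delta=1/T$, we have $\ell\ge\log2$, and (10) gives $\mathbb ER(T)\le C'\ell^2L$. The constants $C,C'$ do not depend on $T,\epsilon,\delta$. Each of the bounds (7) and (8) is a positive constant times $\ell^2L/\epsilon^2(\Delta)$, so both hold once $\epsilon(\Delta)$ is small enough. ∎

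## VI. Related Work

**Learning Whittle Index Policies.** The model, the algorithm and the form of the bound are due to Xiong, Singh and Li [1]. We know of no other proof of their theorem. Later work studies Thompson sampling [7] and optimism [8] for general restless bandits, with regret of order $\sqrt T$ up to logarithmic factors. Gao and Zhou [9] obtain logarithmic regret for finite continuous-time Markov decision processes. These results concern different algorithms.

**Free Exploration and Finite Parameter Classes.** The plan of combining a lower bound on sample counts with an upper bound on estimation errors is already present in [1]. Its closest precedent in queueing is the work of Krishnasamy, Arapostathis, Johari and Shakkottai [10]. They observed that work-conserving policies explore for free, and proved constant regret for the empirical $c\mu$ rule from Bernoulli concentration and busy-period tails. Lemma 1 is an instance of their principle. Discarding the members of a finite class once the estimates are accurate enough is also standard; see, for example, [11, Theorem 3(a)]. The estimates in [10] and [11] are averages of independent samples. Working one step at a time lets us avoid extracting such samples from preempted and censored deliveries.

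**Martingale Concentration.** The probabilistic tools are classical. The identity behind Lemma 2 is the one-step form of the likelihood-ratio martingale of a point process [12]. The second bound in (12) is the usual Chernoff computation. Howard, Ramdas, McAuliffe and Sekhon give a systematic account of linear boundaries obtained from Ville's inequality [6], and of combining them over a geometric grid [13]. Our contribution is to show that these tools suffice for UCB-Whittle, and to establish a correct form of its regret bound.

## VII. Conclusion

We proved the regret bound for UCB-Whittle, in corrected form, from two one-step inequalities and Ville's inequality. The argument needs no ergodicity, continuity or asymptotic optimality property of the coupled system. It keeps the original leading constant for the number of episodes that incur regret, and it gives logarithmic expected regret when $\epsilon=e^{-8}$.

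## VIII. Appendix

### A. Proof on the Whittle Index Policy in Section III

*Proof of Proposition 1.* We drop the subscript $i$. The always-active policy gives an $M/M/\infty$ queue and has cost $1/\mu$. The queue cannot decrease from a passive state, so a policy with infinitely many passive states has infinite cost.

Otherwise, let $r$ be the largest passive state. The queue eventually becomes a birth–death chain on $\{r,r+1,\dots\}$, whose stationary law has mass
$$q_r=\Big(\sum_{h\ge0}\frac{(\lambda/\mu)^h}{(r+1)\cdots(r+h)}\Big)^{-1}>0$$
at $r$. Balancing arrivals and deliveries gives $\lambda=\mu(\mathbb ES-rq_r)$, so the cost is
$$J_r=\frac1\mu+\Big(\frac r\lambda-W\Big)q_r.\tag{14}$$
At $W=0$ the choice $r=0$ is optimal, so the index of state $0$ is $0$. If $W<s/\lambda$, a policy of finite cost that is passive at $s$ has $r\ge s$ and $J_r>1/\mu$, so it is not optimal. ∎

### B. Proofs on UCB-Whittle

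*Proof of Lemma 1.* With probability $\lambda_i/\Lambda$, the first event of an episode is a request for service $i$. Queue $i$ is then the only nonempty queue, so by Proposition 1 every $W_\theta$ places service $i$. With probability $\mu_i/(\Lambda+\mu_i)$, the second event is a delivery of service $i$. Both streams of that service have then fired. ∎

*Proof of Lemma 2.* Put $p=w_j(t)/(m_j\nu_t)\in[0,1]$. By (1), given $\mathcal F_{t-1}$, the variable $V$ is $p$ times a standard exponential variable, and $I$ is an independent Bernoulli($p$) variable. Hence
$$\mathbb E\big[e^{uV}(1-u)^I\mid\mathcal F_{t-1}\big]=\frac1{1-up}\cdot(1-up)=1 .$$
The first bound follows because $1-u\ge e^{-u-u^2}$ for $|u|\le1/2$.

Since $0\le Y\le1$, we have $e^{-Y/4}\le1-Y/4+Y^2/32\le1-7Y/32$. Also $\mathbb E[Y\mid\mathcal F_{\tau_k}]\ge\eta$ by the definition of $\eta$. So $\mathbb E[e^{-Y/4}\mid\mathcal F_{\tau_k}]\le e^{-7\eta/32}$, which is the second bound. ∎

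### C. Necessity of the Corrections

This subsection is not used in the proof of Theorem 1.

*Proof of Proposition 2.* Let $\theta_0$ have $\lambda_1=\lambda_2=1$, $\mu_1=3$ and $\mu_2=1$.

We first check the ergodicity assumption. In (14), $q_r$ increases strictly with $r$. So for any $s$ and all large $W$, the minimum of $J_r$ is attained at some $r\ge s$, and the policy that is passive exactly on $\{0,\dots,r\}$ is optimal. Hence all indices are finite. They tend to infinity with the queue length by Proposition 1. Outside a finite set of states, the placed service therefore has so long a queue that its delivery rate exceeds $2\Lambda$. The Foster–Lyapunov criterion with the function $(S_1+S_2)^2$ gives positive recurrence and finite average cost.

(a) Take $\Theta=\{\theta_0\}$ and $\epsilon=\delta=1/T$. Then $R(T)$ is a sum of $T/4$ i.i.d. bounded, centered, nonconstant variables. By the central limit theorem, it exceeds any bound of order $\log^3T$ with probability tending to $1/2$. The failure probability claimed for (7) tends to $0$.

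(b) We claim that $W_{\theta_0}$ places service 1 in state $(1,1)$. For service 2 we have $q_0=1/e$ and $q_1=1/(e-1)$. So $J_1<J_0$ when $W>e$, and $W_2(1)\le e$. For service 1 we have $q_0=e^{-1/3}>2/3$. So for $1\le W\le3$ and $r\ge1$,
$$(r-W)q_r\ge1-W\ge-\tfrac23W>-Wq_0 .$$
Together with Proposition 1, this gives $W_1(1)\ge3>e$ and proves the claim.

Obtain $\theta$ from $\theta_0$ by swapping the two services, along with the tie-breaking rule, and doubling all rates. Doubling the rates halves all costs and indices. Hence $\bar C(W_\theta;\theta)=\frac12\bar C(W_{\theta_0};\theta_0)$, and $W_\theta$ places service 2 in state $(1,1)$.

Take $\Theta=\{\theta_0,\theta\}$ and $T=H=4$. Then $\mathcal O_1=\Theta$ and $\tilde\theta_1=\theta$. The only disagreement between the two policies that affects the cost occurs when $\vec S(3)=(1,1)$, which has positive probability. The next event is then a delivery with probability $3/5$ under $W_{\theta_0}$ and $1/3$ under $W_\theta$. Thus $\bar R(4)=g(\theta)>0$ surely.

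Now let $\epsilon\uparrow1$ with $\delta=(1-\epsilon)/4$. Expression (7) tends to $0$, while the claimed success probability remains positive.

(c) In the instance of (b), take $\epsilon=\delta=1/4$ and any allowed value of $\epsilon(\Delta)$. Multiply all means by $c$. The policies and $\eta$ do not change, whereas $\bar R(4)$, $\bar m$, $\Delta$ and the allowed values of $\epsilon(\Delta)$ are multiplied by $c$. So (7), with $\mathrm{lb}=1/\bar m$, is unchanged, and the right side of (8) is divided by $c^3$. If $\mathrm{lb}$ is instead read as a lower bound on the means, (7) is divided by $c^4$. In either reading, both bounds fail for large $c$. ∎
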